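# Optimal Sylvester Solvers for Trace-bounded Matrix-valued Kernels and a Direct Sum Theorem for Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with a separable matrix-valued kernel leads to the Sylvester equation $C+\kappa KCL=Y$, where the input kernel $K$ and the output kernel $L$ have trace at most one after scaling. We determine, up to absolute constants, how many matrix-vector products with $K$ and $L$ are needed to solve it to relative accuracy $\epsilon$. The cost first grows like the cube root of the number of outputs, and eventually stops growing at $\Theta(\sqrt{\kappa/\epsilon})$. With many outputs, the whole equation therefore needs fewer products than one conjugate gradient iteration uses. The algorithm rests on an approximate factorization of the Kronecker operator whose error is the product of two sketching errors. The matching lower bound rests on a tight direct sum theorem for positive definite systems with several right-hand sides.

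## 1 Introduction

Suppose we fit a function with $n$ output coordinates to $l$ examples, learning both factors of a separable kernel. Sindhwani, Minh and Lozano [1] do this by block coordinate descent, with conjugate gradients (CG) for the Sylvester equation that arises in every round. They constrain the output matrix to have trace at most $\tau$. For Gaussian dictionaries, they show that the condition number is then at most $1+\kappa$, where $\kappa=\tau/\lambda$ and $\lambda$ is the regularization parameter.

This makes the number of iterations independent of the dimensions. Two observations suggest that the total work could be much smaller:

- Every iteration multiplies the Gram matrix by $n$ vectors, although the trace constraint permits only a few important output directions.
- The normalized Gram matrix also has bounded trace, and anything learned about it for one output can be reused for the others.

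We ask how many products with the two kernels the problem really requires. Our contributions are the following:

- We find the randomized complexity up to absolute constants, simultaneously in $l$, $n$, $\kappa$ and $\epsilon$ (Theorem 3.2).
- We give a solver that needs $O(\sqrt{\kappa/\epsilon})$ products in any dimensions, for arbitrary targets $Y$. Approximating the operator to the same accuracy by low-rank factors can require rank of order $\kappa/\epsilon$.
- We prove that, in the worst case, $h$ systems with a common positive definite matrix cost a constant times $h$ separate solves, until it is cheaper to read the matrix (Theorem 3.1).
- We show that randomization is essential. With many outputs, deterministic solvers need $\Omega(\kappa/\epsilon^2)$ products.

All proofs are in the Supplementary Material that follows Section 5.

## 2 Separable RLS & the Matrix-vector Model

Regularized Least Squares (RLS) with Gram matrix $K_0$ and output matrix $L_0$ requires solving $K_0C_0L_0+\lambda lC_0=Y$. In the sparse setting of [1], $K_0$ comes from a convex combination of kernels. If these satisfy $k_j(x,x)\le1$, as Gaussian kernels do, then $\operatorname{tr}K_0\le l$.

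Put $K=K_0/l$, $L=L_0/\tau$ and $C=\lambda lC_0$, and write $(K\otimes L)C=KCL$. The equation becomes

$$\mathcal AC=Y,\qquad \mathcal A=I+\kappa K\otimes L,\qquad K,L\succeq0,\quad \operatorname{tr}K\le1,\quad \operatorname{tr}L\le1. \tag{1}$$

We assume $\kappa\ge1$ and $n\le l$, transposing if necessary. Throughout, $0<\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0\le1/16$, and $\Lambda=\log(1/\epsilon)$.

**Accuracy**: Let $\|X\|_{\mathcal A}^2=\langle X,\mathcal AX\rangle$ and $C^\star=\mathcal A^{-1}Y$. We call $C$ an *$\epsilon$-solution* if $\|C-C^\star\|_{\mathcal A}\le\epsilon\|C^\star\|_{\mathcal A}$, and we use the same term for other positive definite systems. In regression terms, the condition reads

$$\tfrac1l\|C-C^\star\|_F^2+\lambda\|f-f^\star\|_{\mathcal H}^2\le\epsilon^2\,\mathrm{OPT}.$$

Here $f$ and $f^\star$ are the corresponding predictors, $Y-C^\star$ is the matrix of fitted values, and OPT is the optimal RLS objective.

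**Cost Model**: An algorithm knows $Y$, $\kappa$ and $\epsilon$. It may request $Kv$ or $Lw$ for adaptively chosen vectors, and each request counts as one product. Arithmetic is exact. A randomized algorithm must return an $\epsilon$-solution with probability at least $3/4$ on every input. Its cost is the largest number of products it uses.

**The Rate**: Define

$$s=\min\{n,\sqrt{\kappa/\epsilon}\},\qquad Q=\frac{s\Lambda}{\log\big(1+(s^2\Lambda/\kappa)^{1/3}\big)}. \tag{2}$$

We will show that the complexity of Eqn. 1 is $\Theta(\min\{l,Q\})$.

**Table 1:** The three regimes of $Q$.

| Number of outputs | Order of $Q$ |
|---|---|
| $n\le\sqrt{\kappa/\Lambda}$ | $(n\kappa)^{1/3}\Lambda^{2/3}$ |
| $\sqrt{\kappa/\Lambda}\le n\le\sqrt{\kappa/\epsilon}$ | $n\Lambda/\log(1+n^2\Lambda/\kappa)$ |
| $n\ge\sqrt{\kappa/\epsilon}$ | $\sqrt{\kappa/\epsilon}$ |

We also use the function $\psi(\beta)=1/\log(1+\beta^{-1/2})$, with $\psi(0)=0$. Chebyshev iteration at condition number $1+\beta$ takes on the order of $\Lambda\psi(\beta)$ steps. For $\beta\ge1$, we have $\psi(\beta)\asymp\sqrt\beta$.

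## 3 Solving over Trace-bounded Kernels

### 3.1 Algorithms

The solver has three components. The first two adapt standard tools, and the third removes the dependence on $n$ when both kernels are accessed through products.

**A. Truncated Nyström Sketch**: Multiply $K$ by a Gaussian matrix $\Omega$, form $K\Omega(\Omega^TK\Omega)^+\Omega^TK$, and discard the eigenvalues below $\delta/2$.

**Proposition 1** (Sketching at level $\delta$). *For $\delta,\alpha\in(0,1]$, using $O(1/\delta+\log(1/\alpha))$ products, one obtains $\hat K$ with $0\preceq\hat K\preceq K$ and with all nonzero eigenvalues at least $\delta/2$. With probability at least $1-\alpha$, it satisfies $\|K-\hat K\|_2\le\delta$.*

**B. Column Solver**: Suppose the output matrix $\tilde L$ is known. In its eigenbasis, the equation splits into systems with matrices $I+\kappa\rho_jK$, where $\rho_j$ are the eigenvalues of $\tilde L$. We precondition each by $I+\kappa\rho_j\hat K$, and give each its own number of Chebyshev steps.

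**Proposition 2** (Cost of the column solver). *Let $\hat K,\tilde L\succeq0$ be known, with $0\preceq K-\hat K\preceq\delta I$ and $\operatorname{tr}\tilde L\le1$. Let $\Pi$ project onto the range of $\tilde L$, and put $\mathcal B=I+\kappa K\otimes\tilde L$ and $X=\mathcal B^{-1}Y$. For $\epsilon'\in(0,1)$, the solver returns $X+e$ with*

$$e=e\Pi,\qquad \|e\|_{\mathcal B}\le\epsilon'\|X\Pi\|_{\mathcal B}.$$

*For every real $h>0$ with $h\ge\min\{\operatorname{rank}\tilde L,\,2\kappa\delta/\epsilon'\}$, it uses at most $\frac12\log(2/\epsilon')\,h\,\psi(\kappa\delta/h)$ products with $K$.*

**C. Two-sided Factorization**: When $n$ is large, we cannot afford to read $L$. We sketch both kernels instead, writing $K=\hat K+E$ and $L=\hat L+F$. Set

$$\mathcal P=I+\kappa\hat K\otimes\hat L,\qquad \mathcal A_1=I+\kappa K\otimes\hat L,\qquad \mathcal A_2=I+\kappa\hat K\otimes L.$$

The operator $\mathcal P$ is known explicitly. Systems in $\mathcal A_1$, and after transposition in $\mathcal A_2$, can be passed to the column solver.

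**Proposition 3** (Factorization). *For all $\hat K,\hat L\succeq0$,*

$$\mathcal A=\mathcal A_1\mathcal P^{-1}\mathcal A_2+\kappa(E\otimes I)\,\mathcal P^{-1}(I\otimes F). \tag{3}$$

*The last term has operator norm at most $\kappa\|E\|_2\|F\|_2$.*

No commutation between a sketch and its error is needed. Replacing $\mathcal A$ by $\mathcal P$ incurs an error of order $\kappa\delta$, whereas Eqn. 3 incurs only $\kappa\delta^2$. This is the source of the square root in our bound.

The full algorithm takes $\alpha=1/10$ and uses the first case that applies:

1. If $Q\ge l$, read both matrices and solve directly.
2. If $n\le\sqrt{\kappa/\epsilon}$, read $L$, sketch $K$ at level $1/Q$, and run the column solver with $\epsilon'=\epsilon$.
3. Otherwise, sketch both kernels at level $\frac12\sqrt{\epsilon/\kappa}$. Solve $\mathcal A_1Z=Y$ and then $\mathcal A_2C=\mathcal PZ$, each by the column solver with $\epsilon'=\epsilon/14$.

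**Remarks**: In cases 2 and 3, only matrices of order $O(Q)$ are diagonalized. The arithmetic beyond the products is $O(lQ(n+Q))$, so dense kernels cost $O(l^2Q)$ operations in total.

### 3.2 Matrix-vector Complexity Results

The main obstacle to a lower bound is that one product may help many right-hand sides at once. The next theorem limits this benefit to a constant factor, for every adaptive randomized algorithm.

**Theorem 3.1** (Direct sum). *Let $h\ge1$, $N\ge16h$ and $\beta\ge\epsilon/\epsilon_0$, and let $Y_0\in\mathbb R^{N\times h}$ have orthonormal columns. The randomized complexity of finding an $\epsilon$-solution of $BX=Y_0$, over symmetric $B$ with $I\preceq B\preceq(1+\beta)I$, is*

$$\Theta\big(\min\{N,\;h\Lambda\psi(\beta)\}\big).$$

The proof follows the determinant of the Gram matrix of the $h$ errors. When $B$ is a scaled Wishart matrix, one product typically shrinks this determinant only about as much as one CG step shrinks a single squared error.

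Theorem 3.1 holds already in dimension comparable to the number of products. This is essential here, because a trace bound leaves no room for larger hard instances.

**Theorem 3.2.** *For Eqn. 1, the following hold with absolute constants.*

*(A) The algorithm of Section 3.1 finds an $\epsilon$-solution with probability at least $4/5$, using $O(\min\{l,Q\})$ products. In particular, $O(\sqrt{\kappa/\epsilon})$ products always suffice.*

*(B) Every randomized algorithm needs $\Omega(\min\{l,Q\})$ products with $K$. This holds even if $L$ is given for free and every diagonal entry of the Gram matrix $lK$ is at most one.*

*(C) Every deterministic algorithm needs more than $\frac12\min\{n,\lfloor\kappa/(16\epsilon^2)\rfloor\}$ products.*

## 4 Comparative Studies

**Comparison with Existing Solvers**: Table 2 evaluates known guarantees on the class in Eqn. 1. For fixed $\epsilon$ and $n\ge\kappa$, every earlier entry is at least of order $\kappa$, while $Q\asymp\sqrt\kappa$.

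**Table 2:** Products with $K$, up to constants.

| Method | Products |
|---|---|
| CG with the condition number bound of [1] | $n\sqrt\kappa\,\Lambda$ |
| CG with the outlier analysis of [2] | $n(\kappa^{1/3}\Lambda^{2/3}+\Lambda)$ |
| Nyström preconditioning at the effective dimension [3] | $\kappa+n\Lambda$ |
| Replacing both kernels by low-rank sketches | $\kappa/\epsilon$ |
| This paper, counting products with $L$ as well | $Q\le3\sqrt{\kappa/\epsilon}$ |

**Kernels Bounded in Spectral Norm**: The general form of Proposition 2 in [1] bounds only the spectral norm of the Gram matrix. Under that hypothesis, the correct dependence on $n$ is a square root.

**Corollary 1.** *Replace $\operatorname{tr}K\le1$ in Eqn. 1 by $\|K\|_2\le1$, and let $L$ be known. If $n\le\min\{\kappa,l/16\}$, the randomized complexity is $\Theta(\min\{l,\sqrt{n\kappa}\,\Lambda\})$.*

### 4.1 Application: Block Coordinate Descent

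In [1], Eqn. 1 is solved repeatedly with $K=\sum_{j=1}^m\eta_jK_j$. The simplex weights $\eta$ and the explicitly stored matrix $L$ change between rounds. One set of sketches can serve the whole run.

**Corollary 2.** *Let $K_1,\dots,K_m\succeq0$ have trace at most one. Consider $T$ instances of Eqn. 1, with adaptively chosen and known $\eta$, $L$ and $Y$. With probability at least $9/10$, all of them can be solved to accuracy $\epsilon$ using a total of $O(\sqrt{T\kappa/\epsilon}+\log m)$ products with each $K_j$.*

This count covers the Sylvester steps only, and excludes the updates of $\eta$ and $L$.

## 5 Related work and Conclusion

The column solver combines the Nyström preconditioner of Frangella, Tropp and Udell [3] with Chebyshev iteration, and we claim no novelty for these ingredients. The upper bounds in the first two rows of Table 1 come from balancing their costs. Large-scale Sylvester solvers, surveyed in [10], typically assume a low-rank right-hand side or one small factor. Eqn. 3 resembles the approximate factorizations of alternating direction methods [11], but we have not seen it used with sketches. The Kronecker model of [13] is different from ours: it restricts the query vectors for one unstructured matrix.

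On the lower bound side, Braverman, Hazan, Simchowitz and Woodworth [5] observed that adaptive products leave an independent Wishart Schur complement, and we use their observation. Chewi et al. [6] reduce adaptive algorithms to block Krylov methods in sufficiently high dimension. Dereziński, Epperly and Meyer [7] study the matrix-vector complexity of a single system. A determinant potential appears in the PCA lower bounds of Simchowitz, El Alaoui and Recht [8], and the behavior of CG on Wishart matrices is analyzed in [9]. To our knowledge, neither the direct sum theorem nor the rate in Eqn. 2 was known.

Our bounds are worst-case statements in exact arithmetic, and we have not optimized constants or run experiments. The hard instances are Gram matrices of bounded kernels, but need not come from Gaussian kernels. Faster spectral decay or access to individual entries may permit cheaper solvers. The exact deterministic complexity remains open.

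## Supplementary Material

### S1 Preliminaries

**Lemma 1.** *The function $\psi$ is increasing and concave. Moreover,*

$$s\le Q\le3\sqrt{\kappa/\epsilon},\qquad Q/2\le s\Lambda\,\psi\big(\kappa/(sQ)\big)\le Q. \tag{4}$$

*Proof.* We have $\psi(\beta)=\int_0^1(1+\sqrt\beta)^t(\sqrt\beta)^{1-t}\,dt$. Each integrand is a weighted geometric mean of increasing concave functions, which gives the first claim.

Put $u=(s^2\Lambda/\kappa)^{1/3}$. Since $u^3\le\Lambda/\epsilon\le\epsilon^{-2}$, we have $1+u\le1/\epsilon$, so $Q\ge s$. The expression for $Q$ increases with $s$. At $s=\sqrt{\kappa/\epsilon}$ we have $\log(1+u)\ge\Lambda/3$, which gives the upper bound on $Q$.

Finally, $sQ/\kappa=u^3/\log(1+u)$ lies in $[u^2,u^2(1+u)]$. Hence

$$\log(1+u)\le\log\big(1+\sqrt{sQ/\kappa}\big)\le2\log(1+u).\qquad\blacksquare$$

We use three published facts.

- **(F1)** [4, Corollary 10.9]. Let $\|M\|_F\le1$, and let $\Omega$ be standard Gaussian with $2p$ columns, where $p\ge4$ and $2p$ is at most the order of the square matrix $M$. If $P$ projects onto the range of $M\Omega$, then $\|(I-P)M\|_2=O(p^{-1/2})$ except with probability $6e^{-p}$.
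- **(F2)** [12]. The singular values of an $N\times(N+d)$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt{N+d}$, except with probability $2e^{-t^2/2}$.
- **(F3)** [4, Proposition 10.4]. For $d\ge4$, the smallest of these singular values is at least $(d+1)/(2e\sqrt{N+d})$, except with probability $2^{-(d+1)}$.

### S2 Upper Bounds

**Proof of Proposition 1.** The Nyström approximation equals $K^{1/2}PK^{1/2}$, where $P$ projects onto the range of $K^{1/2}\Omega$. It therefore lies between $0$ and $K$. By (F1) with $M=K^{1/2}$, its error is at most $\delta/2$ with probability $1-\alpha$, for some $p=O(1/\delta+\log(1/\alpha))$. If $2p>l$, we read $K$ instead. Truncation adds at most $\delta/2$ to the error. $\blacksquare$

**Proof of Proposition 2.** Fix an eigenvalue $\rho_j>0$ of $\tilde L$, and let $y$ be the corresponding column of the rotated right-hand side. Put $B=I+\kappa\rho_jK$, $P=I+\kappa\rho_j\hat K$ and $\beta_j=\kappa\rho_j\delta$. Then $P\preceq B\preceq(1+\beta_j)P$.

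For a polynomial $p$ of degree $t$, computing $p(P^{-1}B)P^{-1}y$ takes $t$ products with $K$. Choose $1-zp(z)$ to be the scaled Chebyshev polynomial of degree $t+1$ on $[1,1+\beta_j]$. Since $P^{-1}B$ is self-adjoint in the $B$-inner product, the relative error in the $B$-norm is at most

$$1/T_{t+1}(1+2/\beta_j)\le2\big(1+\beta_j^{-1/2}\big)^{-2(t+1)}.$$

Thus $t_j=\lfloor\frac12\log(2/\epsilon')\psi(\beta_j)\rfloor$ products give relative error at most $\epsilon'$. On the null space of $\tilde L$ we have $\mathcal B=I$, and we solve exactly. Summing squared errors over the columns proves the accuracy claim.

Note that $t_j=0$ when $\beta_j\le\epsilon'/2$, and that $\sum_j\beta_j\le\kappa\delta$. So the number $h'$ of columns with $t_j>0$ is at most $h$. If $h'>0$, concavity and $\psi(0)=0$ give

$$\sum_{j:\,t_j>0}\psi(\beta_j)\le h'\psi(\kappa\delta/h')\le h\,\psi(\kappa\delta/h).\qquad\blacksquare$$

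**Proof of Proposition 3.** Substituting $\mathcal A_1=\mathcal P+\kappa E\otimes\hat L$ and $\mathcal A_2=\mathcal P+\kappa\hat K\otimes F$ gives

$$\mathcal A_1\mathcal P^{-1}\mathcal A_2=\mathcal A-\kappa E\otimes F+\kappa^2(E\otimes\hat L)\mathcal P^{-1}(\hat K\otimes F).$$

Both $I\otimes\hat L$ and $\hat K\otimes I$ commute with $\mathcal P$, and $\kappa(\hat K\otimes\hat L)\mathcal P^{-1}=I-\mathcal P^{-1}$. The last term therefore equals $\kappa(E\otimes I)(I-\mathcal P^{-1})(I\otimes F)$, which yields Eqn. 3. The norm bound follows from $\mathcal P\succeq I$. $\blacksquare$

**Proof of Theorem 3.2(A).** Case 1 uses $l+n\le2l$ products.

In case 2 we have $s=n$. Reading $L$ and sketching $K$ cost $O(Q)$. By Proposition 2 with $h=s$ and Eqn. 4, the solve costs at most $s\Lambda\psi(\kappa/(sQ))\le Q$.

In case 3, let $\delta=\frac12\sqrt{\epsilon/\kappa}$. Both sketches have rank at most $2/\delta$. Taking $h=2/\delta$, each solve costs at most

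$$\delta^{-1}\log(28/\epsilon)\,\psi(\epsilon/8)\le3/\delta.$$

The total is $O(1/\delta)=O(Q)$.

It remains to bound the error in case 3. Both sketches succeed with probability at least $4/5$, and we assume that they do. Normalize $\|C^\star\|_{\mathcal A}=\|Y\|_{\mathcal A^{-1}}=1$, and put $\mathcal M=\mathcal A_1\mathcal P^{-1}\mathcal A_2$. Since $\mathcal A\succeq I$, Proposition 3 gives $\|I-\mathcal A^{-1/2}\mathcal M\mathcal A^{-1/2}\|_2\le\epsilon/4$. A Neumann series then shows

$$\|\mathcal M^{-1}Y-C^\star\|_{\mathcal A}\le\epsilon/2,\qquad \|\mathcal M^{-1}W\|_{\mathcal A}\le2\|W\|_{\mathcal A^{-1}}\ \text{ for all }W. \tag{5}$$

Let $\Pi$ project onto the range of $\hat L$. Truncation ensures $\Pi F\Pi\preceq\delta\Pi\preceq2\hat L$. Consequently,

$$\|X\|_{\mathcal A}\le\sqrt3\,\|X\|_{\mathcal A_1}\quad\text{whenever }X=X\Pi. \tag{6}$$

The same holds for $\mathcal A_2$ when the columns of $X$ lie in the range of $\hat K$.

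*First solve.* For $X_1=(\mathcal A_1^{-1}Y)\Pi$, Eqn. 6 gives

$$\|X_1\|_{\mathcal A_1}^2=\langle X_1,Y\rangle\le\|X_1\|_{\mathcal A}\le\sqrt3\,\|X_1\|_{\mathcal A_1}.$$

So the first solve returns $Z=\mathcal A_1^{-1}Y+e_1$ with $\|e_1\|_{\mathcal A_1}\le\sqrt3\,\epsilon'$.

*Second solve.* Its exact solution is $X_2=\mathcal A_2^{-1}\mathcal PZ=\mathcal M^{-1}(Y+\mathcal A_1e_1)$. Because $\mathcal A\succeq\mathcal A_1$, we have $\|\mathcal A_1e_1\|_{\mathcal A^{-1}}\le\|e_1\|_{\mathcal A_1}$. Eqn. 5 now gives

$$\|X_2-C^\star\|_{\mathcal A}\le\epsilon/2+2\sqrt3\,\epsilon',$$

and in particular $\|X_2\|_{\mathcal A}\le2$. The solver returns $X_2+e_2$, where the columns of $e_2$ lie in the range of $\hat K$. Hence

$$\|e_2\|_{\mathcal A}\le\sqrt3\,\|e_2\|_{\mathcal A_2}\le\sqrt3\,\epsilon'\|X_2\|_{\mathcal A_2}\le2\sqrt3\,\epsilon'.$$

The total error is at most $\epsilon/2+4\sqrt3\,\epsilon/14<\epsilon$. $\blacksquare$

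### S3 The Direct Sum Theorem

Write $A\sim W(N,d)$ if $A=GG^T$ for a standard Gaussian $G\in\mathbb R^{N\times(N+d)}$. We fix the algorithm's internal randomness. Without loss of generality, it makes exactly $q$ queries, and they are orthonormal.

After $i$ queries, collect them in $V_i$ and complete them to an orthogonal matrix $[V_i,U_i]$. In this basis, partition $A$ and the right-hand side $Y\in\mathbb R^{N\times h}$, and define

$$S_i=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad R_i=Y_2-A_{21}A_{11}^{-1}Y_1,\qquad \Gamma_i=R_i^TS_i^{-1}R_i.$$

The transcript determines $R_i$. Block inversion gives $\Gamma_i=Y^T\big(A^{-1}-V_iA_{11}^{-1}V_i^T\big)Y$. Thus $\operatorname{tr}\Gamma_i$ is the least value of $\|X-A^{-1}Y\|_A^2$ over matrices $X$ with columns in the range of $V_i$.

Conditionally on the transcript, $S_i\sim W(N-i,d)$. This is the observation of [5], and we recall its proof. Given the past, the answer to the query $U_iv$ is equivalent to $S_iv$. Rotate $v$ to the first coordinate, and write $S_i=HH^T$, where $H$ has first row $g^T$ and remaining rows $H_2$. The answer is a function of $(g,H_2g)$. The next Schur complement is $H_2(I-gg^T/\|g\|^2)H_2^T$, which is independent of this pair and has law $W(N-i-1,d)$.

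**Lemma 2** (Volume decreases slowly). *Let $Y$ have rank $h$, and suppose $q+h+2\le N/2$. With probability at least $0.9$,*

$$\det\Gamma_q\ge\big(1+20(d+h)/N\big)^{-q}\det\Gamma_0.$$

*Proof.* Condition on the first $i<q$ answers, and drop the index on $S$, $R$ and $\Gamma$. Inductively, $R$ has rank $h$ almost surely. The next query $U_iv$ gives $\Gamma_{i+1}=\Gamma-R^Tvv^TR/(v^TSv)$. Therefore

$$\frac{\det\Gamma_{i+1}}{\det\Gamma}=1-\theta,\qquad \theta=\frac{v^TR\,\Gamma^{-1}R^Tv}{v^TSv}.$$

Write $S=HH^T$ and $w=H^Tv$. Then $\theta\|w\|^2$ is the squared length of the projection of $w$ onto the range of $H^TS^{-1}R$. That range is orthogonal to

$$\mathcal W=\{H^Tz:\ R^Tz=0\}.$$

The space $\mathcal W$ has dimension $N-i-h$ and codimension $d+h$. It follows that

$$\xi_i:=\frac{\theta}{1-\theta}\le\frac{\|P_{\mathcal W^\perp}w\|^2}{\|P_{\mathcal W}w\|^2}.$$

Split $v=v'+v''$, with $v'$ in the range of $R$ and $R^Tv''=0$. If $v'=0$, then $\xi_i=0$. Otherwise $H^Tv'/\|v'\|$ is standard Gaussian and independent of $(\mathcal W,H^Tv'')$, and $H^Tv''\in\mathcal W$.

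Conditionally on $(\mathcal W,H^Tv'')$, the last ratio is thus a $\chi^2_{d+h}$ variable divided by an independent noncentral $\chi^2_{N-i-h}$ variable. A noncentral chi-square stochastically dominates the central one. Hence $\theta<1$ almost surely, and

$$\mathbb E\,\xi_i\le\frac{d+h}{N-i-h-2}\le\frac{2(d+h)}N.$$

By the arithmetic-geometric mean inequality,

$$\frac{\det\Gamma_0}{\det\Gamma_q}=\prod_{i<q}(1+\xi_i)\le\Big(1+\frac1q\sum_{i<q}\xi_i\Big)^q.$$

Markov's inequality for the average completes the proof. No independence among the $\xi_i$ is used. $\blacksquare$

**Lemma 3** (Error of an arbitrary output). *Let $Y$ have $h$ orthonormal columns. Suppose $N\ge16h$, $d\ge100h$ and $q\le N/8$, and put $b=1+24d/N$. With probability at least $0.85$, the output $\hat X$ satisfies*

$$\|\hat X-A^{-1}Y\|_A^2\ge\tfrac1{12}\,b^{-\max\{1,\,3q/h\}}\,\|A^{-1}Y\|_A^2.$$

*Proof.* The matrix $\Gamma_0^{-1}=(Y^TA^{-1}Y)^{-1}$ is a Schur complement of $A$, so it has law $W(h,d)$. By (F2) with $t=3\sqrt h$, its eigenvalues lie in $[d/3,2d]$, except with probability $0.023$. On this event,

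$$\|A^{-1}Y\|_A^2=\operatorname{tr}\Gamma_0\le3h/d,\qquad(\det\Gamma_0)^{1/h}\ge1/(2d).$$

Suppose first that $q\ge h/2$. Append $h$ queries so that the queried space contains the columns of $\hat X$. Since $q+h\le3q$, Lemma 2 bounds the squared error below by

$$\operatorname{tr}\Gamma_{q+h}\ge h(\det\Gamma_{q+h})^{1/h}\ge\frac h{2d}\,b^{-3q/h}.$$

Now suppose that $q<h/2$, and put $h'=h-q$. From the transcript, choose $J\in\mathbb R^{h\times h'}$ with orthonormal columns and $V_q^TYJ=0$. Then $Y'=U_q^TYJ$ has orthonormal columns. We have $U_q^TA^{-1}U_q=S_q^{-1}$, and $\|z\|_A\ge\|U_q^Tz\|_{S_q}$ for all $z$. Therefore

$$\|\hat X-A^{-1}Y\|_A\ge\|U_q^T\hat XJ-S_q^{-1}Y'\|_{S_q}.$$

Conditionally on the transcript, apply Lemma 2 to $S_q\sim W(N-q,d)$ and $Y'$. Use $h'$ queries whose span contains the columns of $U_q^T\hat XJ$. The lemma applies because $2h'+2\le(N-q)/2$, and its factor $1+20(d+h')/(N-q)$ is at most $b$.

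The eigenvalue bound above also holds for $Y'^TS_q^{-1}Y'$. So the squared error is at least $h'/(2db)\ge h/(4db)$.

In either case, the total failure probability is at most $0.1+2(0.023)<0.15$. $\blacksquare$

**Lemma 4** (Spectrum). *There is an absolute constant $c_1$ with the following property. If $N\ge16$, $d\ge100$ and $d\ge c_1N(\beta^{-1/2}+\beta^{-2})$, then for some number $a=a(N,d)>0$, we have $I\preceq A/a\preceq(1+\beta)I$ with probability at least $0.95$.*

*Proof.* Let $y=d/N$. If $y\ge16$, then (F2) with $t=\sqrt N$ confines the spectrum to a fixed interval whose endpoints have ratio at most $1+32y^{-1/2}$.

If $y<16$, then (F2) and (F3) confine it to $[d^2/(4e^2(N+d)),\,9(N+d)]$. These endpoints have ratio $O(y^{-2})$.

In both cases the ratio is at most $1+\beta$ when $c_1$ is large enough. $\blacksquare$

**Proof of Theorem 3.1.** For the upper bound, either read $B$, or run the Chebyshev iteration of Section S2 on each column with $P=I$.

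For the lower bound, take $d=\lceil100h+c_1N(\beta^{-1/2}+\beta^{-2})\rceil$ and $B=A/a$. For an absolute constant $c_2\ge1$, the number $b$ of Lemma 3 satisfies

$$b\le1+c_2\big(h/N+\beta^{-1/2}+\beta^{-2}\big).$$

We draw two consequences.

First, $\beta^{-1}\le\epsilon_0/\epsilon$ and $\epsilon\le\epsilon_0$ give $b\le(1+3c_2)(\epsilon_0/\epsilon)^2$. Fix $\epsilon_0\le1/16$ so that $12(1+3c_2)\epsilon_0^2<1$. Then $b^{-1}/12>\epsilon^2$.

Second, the inequality $1+c_2(t+t^4)\le(1+t)^{4c_2}$ for $t\ge0$ gives

$$\log b\le c_2h/N+4c_2/\psi(\beta).$$

If $q\le\min\{N,h\Lambda\psi(\beta)\}/(15c_2)$, it follows that $(3q/h)\log b\le\Lambda$. Then $b^{-3q/h}/12\ge\epsilon/12>\epsilon^2$.

Relative errors are unchanged by scaling $A$. By Lemma 3, an algorithm with this many products therefore succeeds on the random matrix $B$ with probability at most $0.15$. By Lemma 4, a correct algorithm succeeds with probability at least $0.95\cdot0.75$. This is a contradiction. $\blacksquare$

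### S4 Remaining Proofs

**Proof of Theorem 3.2(B).** Let $N=\lfloor\min\{l,\sqrt{\epsilon_0}\,Q/3\}\rfloor$.

If $N<16$, it suffices to show that one product is necessary. Take $L=e_1e_1^T$, $Y=\mathbf 1e_1^T/\sqrt l$, and $K$ equal to either $0$ or $\mathbf 1\mathbf 1^T/l$. The two solutions are at Frobenius distance at least $1/2$, so no output is an $\epsilon$-solution for both.

Otherwise, put

$$h=\min\{\lfloor s\rfloor,\lfloor N/16\rfloor\},\qquad\beta=\kappa/(hN).$$

Eqn. 4 gives $\beta\ge\kappa/N^2\ge\epsilon/\epsilon_0$. Choose $H\in\mathbb R^{l\times N}$ with orthonormal columns and all squared row norms equal to $N/l$. Such a matrix exists by the Schur–Horn theorem. Given an instance $(B,Y_0)$ of Theorem 3.1, set

$$K=\frac h\kappa\,H(B-I)H^T,\qquad L=\frac1h(I_h\oplus0),\qquad Y=[HY_0,\,0].$$

Then $K\succeq0$, $K_{ii}\le1/l$ and $\operatorname{tr}L=1$. One product with $B$ simulates one product with $K$.

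The self-adjoint operator $\mathcal A$ maps $[HX,0]$ to $[HBX,0]$. Projecting an $\epsilon$-solution onto this invariant subspace gives an $\epsilon$-solution of $BX=Y_0$. By Theorem 3.1, it remains to check that $h\Lambda\psi(\beta)=\Omega(N)$.

- If $h=\lfloor N/16\rfloor$, then $h\ge N/32$ and $\psi(\beta)\ge\psi(\epsilon)\ge1/\Lambda$.
- If $h=\lfloor s\rfloor$, then $h\ge s/2$ and $\beta\ge\kappa/(sQ)$. Eqn. 4 gives $h\Lambda\psi(\beta)\ge Q/4\ge N/4$. $\blacksquare$

**Proof of Theorem 3.2(C).** Let $h=\min\{n,\lfloor\kappa/(16\epsilon^2)\rfloor\}$ and $Y=\sum_{i\le h}e_ie_i^T$. Suppose a correct deterministic algorithm uses at most $h/2$ products. On the input $K=0$, $L=0$, its output satisfies $\|C-Y\|_F^2\le\epsilon^2h$.

Regard $\mathbb R^h$ as a subspace of both $\mathbb R^l$ and $\mathbb R^n$. It contains at least $h/2$ orthonormal vectors that are orthogonal to all the queries. One of them, say $w$, satisfies $|w^TCw-1|\le\sqrt2\,\epsilon$.

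The input $K=ww^T$, $L=ww^T$ produces the same answers and hence the same output. For this input, $w^TC^\star w=1/(1+\kappa)\le1/2$ and $\|C^\star\|_{\mathcal A}\le\sqrt h$. Therefore

$$\|C-C^\star\|_{\mathcal A}\ge\sqrt{1+\kappa}\,\big(\tfrac12-\sqrt2\,\epsilon\big)>\sqrt\kappa/4\ge\epsilon\sqrt h\ge\epsilon\|C^\star\|_{\mathcal A},$$

a contradiction. $\blacksquare$

**Proof of Corollary 1.** For the upper bound, either read $K$, or use Proposition 2 with $\hat K=0$, $\delta=1$ and $h=n$. For the lower bound, use Theorem 3.1 with $N=l$, $h=n$ and $\beta=\kappa/n\ge1$, taking $K=(B-I)/\beta$ and $L=I/n$. $\blacksquare$

**Proof of Corollary 2.** Sketch each $K_j$ at level $\delta=\sqrt{\epsilon/(T\kappa)}$, with $\alpha=1/(10m)$. With probability at least $9/10$, all the sketches succeed. On that event,

$$0\preceq\sum_j\eta_j(K_j-\hat K_j)\preceq\delta I$$

for every $\eta$ in the simplex.

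Apply Proposition 2 with $h=2\kappa\delta/\epsilon$. Each instance then costs at most $\frac12\log(2/\epsilon)\,h\,\psi(\epsilon/2)\le h$ products with each $K_j$. The total is $O(1/\delta+\log m+T\kappa\delta/\epsilon)$, as claimed. $\blacksquare$
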